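# On the Secondary Rate at Zero Primary Loss in a High-SNR Multiple Access Primary Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary link shares a real Gaussian channel with a primary multiple access network of $K\ge2$ users. All gains are positive and known to all nodes. We ask for the largest secondary rate, over all codes, at which the primary network keeps its full sum capacity. A closed-form answer is obtained when the primary signal to noise ratio (SNR) exceeds a threshold polynomial in the spread of the gains. It is exact outside a thin set of almost parallel gains, on which it is correct to within $O(\mathrm{SNR}^{-1/2})$. The opposite corner of the capacity region is found exactly when the primary SNR also exceeds the secondary SNR by the threshold factor. Suppose in addition that the secondary transmitter is heard at least as well by the primary receiver as by its own. Then we give a necessary and sufficient condition for the primary interference to leave the whole capacity region unchanged. This condition holds at high primary SNR for all fixed non-parallel gains, even if the interference is weak and the gain ratios are rational. Finally, at high SNR, two primary transmitters suffice to make the interference removable at any finite number of secondary receivers with non-parallel gains.

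## I. Introduction

A secondary link is welcome in a licensed band only if the primary network does not pay for it. Tadrous and Nafie [1] studied this requirement for a primary multiple access channel (MAC) judged by its sum rate. Using rate-splitting [2], they found when the secondary receiver can decode one primary user without reducing that sum rate. They call this the primary decodability condition for the Gaussian channel (PDCG). The other primary user remains as noise, so their secondary rate vanishes as the primary power grows.

The PDCG tests the primary users one at a time. The secondary receiver, however, has no use for an individual primary message. It could instead decode a linear combination of the primary signals. We ask how much this is worth at zero primary loss, and whether any code can do better.

Exact capacity results for this network are known when all cross links are strong, or when the primary users have equal cross-to-direct gain ratios and the interference is weak [3]. Further cases are known when the secondary transmitter does not reach the primary receiver [4]. In other regimes, interference alignment has given results for deterministic models and approximations of the Gaussian sum capacity [5]–[7]. For a single primary user, the corner points were completed by Polyanskiy and Wu [8], and Bustin, Poor and Shamai [9] obtained related boundary points for a MAC.

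In this paper, under the SNR conditions stated in Section IV, we:

- Determine the secondary capacity at zero primary loss, outside a thin exceptional set. It is governed by the margin in the PDCG, maximized over linear combinations of the primary signals.
- Determine the largest primary sum rate at which the secondary link keeps its interference-free capacity.
- Obtain the sum capacity when the secondary-to-primary link is strong (with the same exception), and characterize when the capacity region is unaffected by the primary interference.
- Extend the removal of primary interference to any finite number of secondary receivers.

No genericity or symmetry of the gains is assumed, and the primary interference may be weak or strong.

Our first construction is a $K$-user form of compute-and-forward [10] with the lattice scaling of Zhu and Gastpar [11], who showed that it can reach the MAC sum capacity. They also used lattices for many-to-one channels [12]. Our second construction uses digit sets in the manner of Etkin and Ordentlich [13] and a common linear check as in Körner and Marton [14]. Its main step embeds these in exactly Gaussian inputs, so that alignment costs the primary network nothing. The converses use [8] and the wiretap bound of Khisti and Wornell [15].

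Section II defines the model. Section III gives the achievable regions, Section IV gives the capacity results, and Section V concludes. The longer proofs are in the appendices.

## II. Channel Model

### A. Basic Channel Model

Logarithms are to base two, and $\tau(x)=\frac12\log(1+x)$. We normalize inputs and noises to unit power and write $w\cdot X=\sum_{i=1}^K w_iX_i$. The outputs are

$$Y_p=a\cdot X+\sqrt{\gamma s}\,X_s+Z_p,\qquad Y_s=c\cdot X+\sqrt s\,X_s+Z_s,$$

where $Z_p,Z_s$ are standard Gaussian and all $a_i,c_i,s,\gamma$ are positive. In the notation of [1],

$$a_i^2=\frac{g_i^pP_i}{N_0},\qquad c_i^2=\frac{g_i^sP_i}{N_0},\qquad s=\frac{g_s^sP_s}{N_0},\qquad \gamma=\frac{g_s^p}{g_s^s}.$$

The transmitters have independent messages and average power constraints, and they do not cooperate. The codes may depend on all gains.

Let $\mathcal C$ be the closure of the set of achievable pairs $(R_s,R_p)$, where $R_p=R_1+\dots+R_K$. With $p=|a|^2$ and $q=|c|^2$, its corner points are

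$$C_s^*=\max\{R_s:(R_s,\tau(p))\in\mathcal C\},\qquad C_p^*=\max\{R_p:(\tau(s),R_p)\in\mathcal C\}.$$

Put $\mathrm{SNR}=\min_i\min\{a_i^2,c_i^2\}$. The *spread* $\Gamma$ is the least number $\Gamma\ge2$ such that $a_i,c_i\le\Gamma\sqrt{\mathrm{SNR}}$ for all $i$ and $1/\Gamma\le\gamma\le\Gamma$. It does not change when the primary powers are scaled together.

### B. Decodability of Linear Combinations

For a unit vector $b$, let $u_b(w)=|w|^2-(w\cdot b)^2$. Write $u_0=u_{c/|c|}(a)$ for the squared distance from $a$ to the line through $c$.

For independent standard Gaussian inputs, the variance of $b\cdot X$ given $w\cdot X+Z$ is

$$v_b(w)=b^T(I+ww^T)^{-1}b=\frac{1+u_b(w)}{1+|w|^2}.$$

Define $\lambda=\max_b v_b(a)/v_b(c)$. Equivalently,

$$\tfrac12\log\lambda=\max_b\big[I(b\cdot X;Y_s|X_s)-I(b\cdot X;Y_p|X_s)\big].\tag{1}$$

The PDCG for user $i$ says that the bracket is nonnegative when $b$ is the $i$th coordinate vector.

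The number $\lambda$ is the largest eigenvalue of $(I+cc^T)(I+aa^T)^{-1}$. Taking the trace and determinant on a plane containing $a$ and $c$ shows that it is the larger root of

$$(1+p)x^2-(2+p+q+qu_0)x+(1+q)=0.\tag{2}$$

The other root is $1/\mu$, where $\mu=\lambda(1+p)/(1+q)$. The left side of (2) equals $-qu_0$ at $x=1$. Hence $\lambda,\mu\ge1$, and $\lambda>1$ whenever $a$ and $c$ are not parallel. Also $\mu$ is the largest eigenvalue of $(I+cc^T)^{-1}(I+aa^T)$.

## III. Achievable Rate Region

An *ensemble* consists of a length $m$, a random variable $F$, and vectors $X_1,\dots,X_K\in\mathbb R^m$ that are independent given $F$ and satisfy $E|X_i|^2\le m$. For $w\in\mathbb R^K$, put

$$\phi(w)=\tfrac1m I(X;w\cdot X+Z\,|\,F),\qquad r_s=\tau(s)+\phi\big(c/\sqrt{1+s}\big)-\phi(c).$$

Then $\phi(w)\le\tau(|w|^2)$, and $\phi(tw)$ is nondecreasing in $t\ge0$. The conditional entropy power inequality (EPI) gives, for $N\ge1$,

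$$N\,2^{2\phi(w/\sqrt N)}\ge 2^{2\phi(w)}+N-1.\tag{3}$$

In particular, if $\phi(w)\to\tau(|w|^2)$ along a sequence of ensembles, then $\phi(w/\sqrt N)\to\tau(|w|^2/N)$. Taking $N=1+s$ also gives

$$r_s\ge\tau\big(s\,2^{-2\phi(c)}\big).\tag{4}$$

**Lemma 1.** For any ensemble, a nonnegative pair with $R_s\le r_s$ lies in $\mathcal C$ if either

(i) $R_p\le\phi(a/\sqrt{1+\gamma s})$, or

(ii) $R_s\le\tau(\gamma s)$, $R_p\le\phi(a)$ and $R_s+R_p\le\tau(\gamma s)+\phi(a/\sqrt{1+\gamma s})$.

*Proof.* Treat $m$ channel uses as one letter and $F$ as the time-sharing variable. Use independent random codebooks with Gaussian $X_s$ [16]. The secondary receiver decodes its own message at any rate below $\frac1mI(X_s;Y_s|F)=r_s$.

In (i), the primary receiver treats $X_s$ as noise. In (ii), it decodes all $K+1$ messages. Its MAC region is convex and contains the vertices at which $X_s$ is decoded first and last. These vertices project to the two corners of (ii). ∎

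This is the region $\mathcal R^o$ of [1], applied to blocks and without splitting. Everything now depends on the choice of ensemble.

### A. Nearly Parallel Gains

**Lemma 2.** Let $b$ be a unit vector with positive entries, the smallest being $b_{\min}$, and let $\sigma>0$. There is a sequence of ensembles such that

$$\phi(w)\to\min\{\tau(|w|^2),\ \tau(u_b(w))-\log\sigma\}\tag{5}$$

for every $w$ satisfying $2\sigma^2(1+u_b(w))\le b_{\min}^2$.

*Proof.* See Appendix A. ∎

In these ensembles, $b\cdot X$ lies in a known lattice coset. A receiver either sees a Gaussian signal, or decodes $b\cdot X$ and is left with power $u_b(w)$.

### B. Separated Gains

Lemma 2 does not help when $u_0$ is large. That case is covered by the next result.

**Lemma 3.** There is a constant $\kappa_0$, depending only on $K$, with the following property. Suppose that all entries of $a$ and $c$ lie in $[\xi,\Gamma\xi]$, where $\Gamma\ge2$, and that $u_0\ge\Gamma^{\kappa_0}$. Then for every $\epsilon>0$ there is an ensemble with

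$$\phi(a)\ge\tau(p)-\epsilon,\qquad \phi(tc)\le\phi(c)+\epsilon\quad\text{for all }t\ge1.$$

*Proof.* See Appendix B. ∎

The second inequality holds because $c\cdot X$ can be decoded from $c\cdot X+Z$. The sum rate may nevertheless exceed $\tau(q)$, since many message tuples produce the same interference.

## IV. Corner Points of the Capacity Region

Throughout, $\Theta=\Gamma^\kappa$, where $\kappa$ is a sufficiently large constant depending only on $K$. We have not optimized $\kappa$, and the value given by the proofs is large.

### A. Full Primary Sum Rate

Call the channel *exceptional* if $q<p$ and $1<\lambda<1+\sqrt{\Theta/\mathrm{SNR}}$.

**Theorem 1.** For every channel,

$$C_s^*\le\min\left\{\tau\Big(\frac{\gamma s}{1+p}\Big),\ \tau\Big(\frac{s}{1+q}\Big)+\frac12\log\lambda\right\}.\tag{6}$$

Equality holds if $\gamma\le1$. Equality also holds, for every $s$, if $\mathrm{SNR}\ge\Theta$ and the channel is not exceptional. On an exceptional channel the two sides differ by at most $\sqrt{\Theta/\mathrm{SNR}}$.

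*Proof.* See Appendix C. ∎

The case $\gamma\le1$ is essentially contained in [8], [9], and the new case is $\gamma>1$. The second term of (6) is the rate of treating interference as noise plus the margin (1).

Fix the gains and scale up the primary powers. If the gains are not parallel, then $\lambda\to\infty$. If they are parallel, then $\lambda=1$ or $q>p$. So every fixed set of gains is eventually covered exactly.

**Corollary 1.** If $\gamma\ge1$, $\mathrm{SNR}\ge\Theta$ and the channel is not exceptional, the sum capacity is

$$\min\{\tau(p+\gamma s),\ \tau(q+s)+\tfrac12\log\mu\}.$$

*Proof.* Both terms bound $R_s+R_p$, by (10) and (11) below. Their minimum equals $\tau(p)+C_s^*$. ∎

The formula can hold at moderate SNR. Take $a=(10,10)$, $c=(10,8.5)$, $s=400$ and $\gamma=4$. Then $\lambda\approx2.66$, and the maximizing $b$ has $u_b(a)\approx3.31$, $u_b(c)\approx0.40$ and $b_{\min}^2\approx0.37$. The sufficient conditions (12) hold, so $C_s^*\approx1.57$ bits. The Gaussian region of [1] gives $0.99$ bits at the same primary rate.

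Some threshold is necessary. If $c_i\ge a_i$ for all $i$, then $h(c\cdot X+Z)\ge h(a_iX_i+Z)$ for each $i$. With Fano's inequality this gives $R_s+R_p/K\le\tau(q+s)$. For fixed non-parallel primary gains and $s=\gamma=p\to\infty$, this bound is smaller than (6).

### B. Full Secondary Rate

Define

$$\psi(x)=\min\big\{\tau(x),\ \tau(x+\gamma s)-\tau(\min\{\gamma,1\}s)\big\}.$$

**Theorem 2.** For every channel,

$$C_p^*\le\min\Big\{\psi(p),\ \tau\Big(\frac q{1+s}\Big)+\psi(u_0)\Big\}.\tag{7}$$

Equality holds if $\mathrm{SNR}\ge\Theta(1+s)$.

*Proof.* See Appendix D. ∎

### C. On Removing the Primary Interference

Let $\gamma\ge1$. If the links from the primary users to the secondary receiver are deleted, the capacity region is

$$\mathcal C^0=\{(R_s,R_p)\ge0:\ R_s\le\tau(s),\ R_p\le\tau(p),\ R_s+R_p\le\tau(p+\gamma s)\}.$$

Always $\mathcal C\subseteq\mathcal C^0$.

**Corollary 2.** Let $\gamma\ge1$ and $\mathrm{SNR}\ge\Theta(1+s)$. Then $\mathcal C=\mathcal C^0$ if and only if

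$$\psi(p)\le\tau\Big(\frac q{1+s}\Big)+\psi(u_0).\tag{8}$$

*Proof.* See Appendix E. ∎

Fix $s$ and non-parallel gains, and scale up the primary powers. Then $\psi(u_0)\to\infty$ while $\psi(p)-\tau(q/(1+s))$ stays bounded, so (8) eventually holds. In particular, under the exponential fading model of [1], with $s$ and $\gamma\ge1$ fixed, the probability that $\mathcal C=\mathcal C^0$ tends to one. By contrast, every point of the Gaussian region of [1] has $R_s\le\tau(s/(1+\mathrm{SNR}))$.

The same effect occurs with many secondary receivers, even when no direction in $\mathbb R^K$ is orthogonal to all their gain vectors. Consider $J$ secondary links with fixed powers and gains. Let $\mathrm{SINR}_j$ be the signal to interference plus noise ratio of link $j$ when the primary network is silent. Let $N_p$ be the noise plus total secondary power at the primary receiver.

**Theorem 3.** Let the primary signals arrive as $\xi a\cdot X$ at the primary receiver and as $\xi c^{(j)}\cdot X$ at secondary receiver $j$. Suppose that these fixed vectors have positive entries and that no $c^{(j)}$ is parallel to $a$. For all sufficiently large $\xi$, the rates

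$$R_p=\tau(\xi^2|a|^2/N_p),\qquad R_{s,j}=\tau(\mathrm{SINR}_j),\quad j=1,\dots,J,$$

are simultaneously achievable.

*Proof.* See Appendix F. ∎

## V. Conclusion

At high primary SNR, and outside a thin exceptional set, the secondary capacity at zero primary loss is determined by the decodability condition of [1] applied to linear combinations. For fixed non-parallel gains and secondary power, a primary network of two or more users can make its interference removable without giving up any sum rate. We have not determined the exact value of $C_s^*$ for $\gamma>1$ on the exceptional set or at general low SNR. The boundary between the two corners also remains open when $\gamma<1$ or when (8) fails.

## Appendix A: Proof of Lemma 2

Siegel's mean value theorem [17] states the following. For $m\ge2$ there is a random lattice $\Lambda\subset\mathbb R^m$ of any given covolume $V$ such that

$$E\sum_{x\in\Lambda\setminus\{0\}}f(x)=V^{-1}\int f$$

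for all measurable $f\ge0$. Take $V=(2\pi e\sigma^2)^{m/2}$.

Let $G\sim\mathcal N(0,vI)$ have density $f$. Let $\mathsf D(v)$ be the divergence of $G\bmod\Lambda$ from the uniform law, averaged over $\Lambda$. Thus

$$\mathsf D(v)=E\log\Big(V\sum_{x\in\Lambda}f(G+x)\Big).$$

Keeping only $x=0$ gives $\mathsf D(v)\ge\frac m2\log(\sigma^2/v)$, and also $\mathsf D(v)\ge0$. Jensen's inequality over $\Lambda$ gives $\mathsf D(v)\le E\log(1+Vf(G))$. Since $\log(Vf(G))$ has standard deviation $O(\sqrt m)$,

$$\mathsf D(v)=\tfrac m2\log^+(\sigma^2/v)+O(\sqrt m).\tag{9}$$

Let the $X_i$ be independent $\mathcal N(0,I_m)$ vectors, independent of $\Lambda$. Put

$$F_i=b_iX_i\bmod\Lambda,\qquad F=(\Lambda,F_1,\dots,F_K),\qquad T=b\cdot X,\qquad Y=w\cdot X+Z.$$

The inputs are independent given $F$, and $m\phi(w)=m\tau(|w|^2)-I(F;Y)$.

The information $I(F;Y)$ equals the divergence of $(F_1,\dots,F_K)$ from uniform given $(\Lambda,Y)$, minus the same divergence given $\Lambda$ alone. The latter is $\sum_i\mathsf D(b_i^2)=o(m)$, because $b_i^2\ge\sigma^2$.

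For the former, replace $F_1$ by $\sum_iF_i=T\bmod\Lambda$. This change preserves the uniform law. In the chain rule, the first term is then $\mathsf D(v_b(w))$.

The term for $F_i$, $i\ge2$, can only increase if we condition on $Y$, $T$ and all $X_j$ with $j\notin\{1,i\}$. Given $T$ and these $X_j$, the only free direction is the unit vector

$$e=(b_ie_1-b_1e_i)/\sqrt{b_1^2+b_i^2},$$

which is orthogonal to $b$. After $Y$ is also given, $b_iX_i$ is white Gaussian with variance

$$\frac{b_1^2b_i^2}{(b_1^2+b_i^2)(1+(w\cdot e)^2)}\ge\frac{b_{\min}^2}{2(1+u_b(w))}\ge\sigma^2.$$

By (9), each of these terms is $o(m)$. Therefore

$$\phi(w)\to\tau(|w|^2)-\tfrac12\log^+\big(\sigma^2/v_b(w)\big),$$

which is (5). ∎

## Appendix B: Proof of Lemma 3

### A. A Set with Few Sums

**Lemma 4.** Let $0<t<1$, let $\omega=\min\{t,1-t\}$, and let $L\ge2$ be an integer. There is a set $\mathcal A\subseteq\{0,\dots,L^{30}-1\}$ with $|\mathcal A|^2\ge L|\mathcal A+\mathcal A|$ such that the numbers $x+ty$, for distinct pairs $(x,y)\in\mathcal A^2$, are at least $\omega/2$ apart.

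*Proof.* Suppose that $\nu=2$ or $\nu\le1/(2\omega)$. We claim that $|x+ty|\ge\omega$ for all integers $|x|,|y|<\nu$ that are not both zero. For $\nu=2$, the possible values are $1$, $t$ and $1\pm t$. Otherwise, $x+ty$ is an integer plus $\pm\omega y$, where $\omega|y|\le1/2$, and the claim follows.

If $\omega\le1/(4L)$, take $\mathcal A=\{0,\dots,2L-1\}$.

Otherwise, put $\nu=\max\{2,\lfloor1/(2\omega)\rfloor\}$. Then $\nu\le2L$ and $1/\omega\le3\nu$. Let $Q=13\nu^2\le\nu^6$, and let $d$ be least with $\nu^d\ge L^3$. Let $\mathcal A$ consist of the $d$-digit numbers in base $Q$ with all digits below $\nu$. Then

$$\frac{|\mathcal A|^2}{|\mathcal A+\mathcal A|}\ge\Big(\frac{\nu^2}{2\nu-1}\Big)^d\ge\nu^{d/3}\ge L,\qquad Q^d\le(2L^4)^6\le L^{30}.$$

For two distinct pairs, let $j$ be the highest position at which they differ. This position contributes at least $\omega Q^j$ to the difference. The lower positions contribute at most $2\nu Q^j/(Q-1)\le\omega Q^j/2$. ∎

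### B. The Aligned Layer

Put $\rho_i=a_i/c_i$, and relabel the users so that $\rho_1$ is largest and $\rho_2$ is smallest. Let $t=\rho_2/\rho_1\ge\Gamma^{-2}$. Since $u_0\le|a-\rho_1c|^2\le(\rho_1-\rho_2)^2q$, we have $t<1$ and

$$\rho_1\omega\ge\frac{\rho_1-\rho_2}{\Gamma^2}\ge\frac{\sqrt{u_0/K}}{\Gamma^3\xi}.$$

Also $\xi\ge\sqrt{u_0/K}/\Gamma$, because $u_0\le p\le K\Gamma^2\xi^2$.

Apply Lemma 4 with $L=\lceil16\Gamma\rceil\le\Gamma^6$, and put $\Delta=\xi/L^{30}$. If $\kappa_0$ is large enough in terms of $K$, the preceding bounds give

$$\Delta\ge16,\qquad \Delta\rho_1\omega/2\ge16,\qquad \log\xi-60\log L>\tfrac{K-1}K\tau(p).$$

Let $m$ be large and choose a prime $\ell$ with $2^{m-1}<\ell\le2^m$. The number of points of $\mathbb Z^m$ with norm at most $\sqrt m/4$ is at most

$$\Big(e^{1/8}\sum_{j\in\mathbb Z}e^{-2j^2}\Big)^m<1.5^m<\ell.$$

A random linear form modulo $\ell$ vanishes at each nonzero such point with probability $1/\ell$. Hence some form vanishes at none of them.

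Let $V_1,V_2$ be independent and uniform on the largest level set of this form in $\mathcal A^m$, and write $V=(V_1,V_2)$. Then $H(V_i)\ge m(\log|\mathcal A|-1)$. Moreover, distinct values of $V_1+V_2$ are more than $\sqrt m/4$ apart.

Put $B_i=\Delta V_i/c_i$ for $i=1,2$, and $B_i=0$ for the other users. All coordinates of $B_i$ lie in $[0,1]$, and

$$c\cdot B=\Delta(V_1+V_2),\qquad a\cdot B=\Delta\rho_1(V_1+tV_2).$$

### C. Embedding in Gaussian Inputs

Let the $X_i$ be independent $\mathcal N(0,I_m)$ vectors, **independent of $V$**, and define

$$U_i=X_i-B_i.$$

Thus $X_i=U_i+B_i$ is exactly Gaussian, and the pairs $(U_i,X_i)$ are independent across users. Let $Y=a\cdot X+Z$ and $Y'=c\cdot X+Z'$.

We have $I(V;U)\le2m\tau(1)=m$. The possible values of each coordinate of $a\cdot B$ are at least $16$ apart. So each coordinate pair of $V$ is determined by $(U,Y)$ together with the corresponding coordinate of $\lfloor Z/16+1/2\rfloor$, which has entropy below one bit. Hence $H(V|U,Y)\le m$, and

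$$I(U;Y)=m\tau(p)-I(V;Y|U)\le m\big(\tau(p)-2\log|\mathcal A|+4\big).$$

Given $U$, the output $Y'$ depends on $V$ only through $V_1+V_2$. Therefore

$$I(U;Y')\ge m\big(\tau(q)-\log|\mathcal A+\mathcal A|\big).$$

Since $\tau(p)-\tau(q)\le\log\Gamma$ and $L\ge16\Gamma$, it follows that $I(U;Y')\ge I(U;Y)$.

Let $A$ be a nonempty proper subset of the users, and let $\tilde Y$ be $Y$ or $Y'$. Conditioning on $V$ gives

$$\begin{aligned}I(U_A;\tilde Y|U_{A^c})&\ge I(X_A;\tilde Y|X_{A^c})-H(V)\\&\ge m(\log\xi-60\log L)\ >\ \tfrac{|A|}K\,I(U;Y).\end{aligned}$$

Consequently, for small $\eta>0$, the equal rates $r=(I(U;Y)-\eta)/K$ satisfy strictly all the constraints of both multiple access channels $U\to Y$ and $U\to Y'$.

### D. Random Code Generation

Give user $i$ a codebook of $2^{kr}$ words, each consisting of $k$ independent copies of $U_i$. Let $F$ be the collection of codebooks. User $i$ selects a uniform index $M_i$ and passes its word through the memoryless channel $P_{X_i|U_i}$. This is an ensemble of length $km$.

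By the MAC coding theorem, $M=(M_1,\dots,M_K)$ can be decoded from $(F,Y^k)$ and from $(F,Y'^k)$ as $k\to\infty$. Hence

$$I(X^k;Y^k|F)=kKr+kI(X;Y|U)-o(k)=k\big(m\tau(p)-\eta\big)-o(k).$$

This gives the first assertion of the lemma.

Given $U$, nearest-neighbor decoding recovers $V_1+V_2$ from $Y'$ whenever $|Z'|<2\sqrt m$. By Fano's inequality, $H(V_1+V_2|U,Y')=o(m)$. Therefore

$$H(c\cdot X^k|F,Y'^k)\le H(M|F,Y'^k)+kH(V_1+V_2|U,Y')\le\epsilon km$$

when first $m$ and then $k$ are large. For every $t\ge1$ we conclude that

$$km\,\phi(tc)\le H(c\cdot X^k|F)\le km\big(\phi(c)+\epsilon\big).\qquad∎$$

## Appendix C: Proof of Theorem 1

### A. Converse Part

Subtract the means of the inputs. The primary inputs are then uncorrelated, so $E|w\cdot X|^2\le n|w|^2$ at block length $n$.

For $\gamma\le1$, we use [8, Theorem 7]. It concerns the channel $Y_1=X_1+Z_1$, $Y_2=\sqrt\gamma X_1+X_2+Z_2$, with $0<\gamma\le1$ and average powers $s$ and $p$. It states that $R_2=\tau(p)$ forces $R_1\le\tau(\gamma s/(1+p))$. Apply it with $X_2=a\cdot X$, after revealing $c\cdot X$ to the secondary receiver.

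For $\gamma\ge1$, we have $I(X_s;Y_s)\le I(X_s;Y_p|X)$. Fano's inequality then gives

$$R_s+R_p\le\tau(p+\gamma s).\tag{10}$$

This proves the first bound in (6) for every $\gamma$.

For the second bound, let $Y=a\cdot X+Z$ and $Y'=c\cdot X+Z'$. We include the correlated-noise argument of [15]. Take any $\mu'>\mu$. Then

$$aa^T\preceq(\mu'-1)I+\mu'cc^T,$$

so $a=\sqrt{\mu'-1}\,y+\sqrt{\mu'}\,\theta c$ for some $y\in\mathbb R^K$ and $\theta\in\mathbb R$ with $|y|^2+\theta^2\le1$.

Give $Z$ and $Z'$ correlation $\theta/\sqrt{\mu'}$. The power of $Y-\sqrt{\mu'}\theta Y'$ is at most

$$(\mu'-1)(1-\theta^2)+1+\mu'\theta^2-2\theta^2=\mu'-\theta^2.$$

Therefore

$$h(Y)-h(Y')\le I(X;Y|Y')\le\frac n2\log\frac{\mu'-\theta^2}{1-\theta^2/\mu'}=\frac n2\log\mu'.$$

By Fano's inequality,

$$n(R_s+R_p)\le h(Y_s)-h(Y')+h(Y)-h(Z)+o(n).$$

Letting $\mu'\downarrow\mu$ gives

$$R_s+R_p\le\tau(q+s)+\tfrac12\log\mu.\tag{11}$$

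At $R_p=\tau(p)$, this is the second bound in (6).

### B. Achievability Part

By (3) and Lemma 1(ii), any sequence of ensembles with $\phi(a)\to\tau(p)$ gives

$$C_s^*\ge\min\{\tau(\gamma s/(1+p)),\ \liminf r_s\}.$$

*1) If $\gamma\le1$.* Use as ensembles a sequence of MAC codes approaching the sum capacity from below. Their entropy bounds $\phi(c)$ by $\tau(p)$. Then (4) gives $r_s\ge\tau(s/(1+p))\ge\tau(\gamma s/(1+p))$.

*2) If $\lambda=1$ or the channel is exceptional.* Independent Gaussian inputs give $r_s=\tau(s/(1+q))$. The gap to (6) is at most $\frac12\log\lambda$. This is zero in the first case and at most $\sqrt{\Theta/\mathrm{SNR}}$ in the second.

From now on, assume $\mathrm{SNR}\ge\Theta$.

*3) If $u_0\ge\Gamma^{3\kappa_0}$.* Put $N=2\Gamma^3$ and apply Lemma 3 to $(a,c/\sqrt N)$, with $\Gamma^3$ in place of $\Gamma$. This gives $\phi(c)\le\tau(q/N)+\epsilon$. Since $q\le\Gamma^2p$ and $p\ge2\Gamma$,

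$$1+q/N\le(1+p)/\Gamma\le(1+p)/\gamma.$$

By (4), the first term of (6) is achieved.

*4) The remaining case.* Suppose that a unit vector $b$ with positive entries satisfies

$$u_b(c)\le u_b(a),\qquad 2(1+u_b(a))^2\le b_{\min}^2(1+p),\qquad \gamma(1+u_b(c))\le1+p.\tag{12}$$

Take $\sigma^2=v_b(a)$ in Lemma 2. The lemma applies to $a$, $c$ and $c/\sqrt{1+s}$. It gives $\phi(a)\to\tau(p)$ and

$$\lim r_s\ge\min\Big\{\tau\Big(\frac s{1+u_b(c)}\Big),\ \tau(q+s)-\tau(p)+\tau(u_b(a))-\tau(u_b(c))\Big\}.$$

The first entry is at least $\tau(\gamma s/(1+p))$, by (12). Hence

$$C_s^*\ge\min\Big\{\tau\Big(\frac{\gamma s}{1+p}\Big),\ \tau(q+s)-\tau(p)+\tau(u_b(a))-\tau(u_b(c))\Big\}.\tag{13}$$

Choose $b$ attaining $\lambda>1$ in a plane containing $a$ and $c$, with $b\cdot c\ge0$. Then

$$1+u_b(a)=\mu(1+u_b(c)),$$

so (13) matches (6). It remains to verify (12).

On this plane, the matrix

$$M=\lambda(I+cc^T)^{-1}-(I+aa^T)^{-1}$$

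is positive semidefinite and annihilates $b$. Hence $c^TMc=u_b(c)\operatorname{tr}M$. Moreover,

$$\operatorname{tr}M=\lambda-1+\frac{\mu-1}{1+p}\ge\lambda-1,\qquad c^TMc\le\frac{q(\mu-1)}{1+p}.$$

Using $(1+q)(\mu-1)=(\lambda-1)(1+p)+p-q$, we obtain

$$u_b(c)\le1+\frac{(p-q)^+}{(1+p)(\lambda-1)}.$$

The channel is not exceptional, so $1+u_b(c)\le3\sqrt{\mathrm{SNR}/\Theta}$.

It follows that $b$ is within $\sqrt{2u_b(c)/q}\le\sqrt{6/(K\Theta)}$ of $c/|c|$. Thus $b_{\min}\ge1/(2\Gamma\sqrt K)$ once $\Theta\ge24\Gamma^2$. Finally, (2) gives

$$\mu\le1+\Gamma^2+u_0\le1+\Gamma^2+\Gamma^{3\kappa_0}.$$

Since $p\ge K\,\mathrm{SNR}$, all of (12) holds once $\Theta\ge72\mu^2\Gamma^2$. This is true for large $\kappa$. ∎

## Appendix D: Proof of Theorem 2

### A. Converse Part

Take centered codes with $R_s\to\tau(s)$, and let $W=\sqrt sX_s+Z_s$. By Fano's inequality,

$$h(W)\ge\tfrac n2\log2\pi e(1+s)-o(n).$$

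So $W$ has divergence $o(n)$ from $\mathcal N(0,(1+s)I)$. By Talagrand's inequality [18], their quadratic Wasserstein distance is $o(\sqrt n)$. Adding the independent vector $c\cdot X$ to both does not increase this distance.

For inputs of bounded power in Gaussian noise, the output entropy is $O(\sqrt n)$-Lipschitz in that distance [8, Corollary 4]. Hence

$$h(Y_s)=h\big(c\cdot X+\sqrt{1+s}\,Z\big)+o(n).$$

Let $G_t=c\cdot X+Z''/\sqrt t$, with fresh noise $Z''$, and put $\Phi(t)=I(X;G_t)$. Then

$$n\tau(s)-o(n)\le I(X_s;Y_s)=n\tau(s)+\Phi\big(\tfrac1{1+s}\big)-\Phi(1)+o(n).$$

The function $\Phi$ is nondecreasing and concave [19]. So for every fixed $t\ge1$,

$$\Phi(t)\le\Phi\big(\tfrac1{1+s}\big)+o(n)\le n\tau\big(\tfrac q{1+s}\big)+o(n).\tag{14}$$

We also have

$$h(Y_p|X)\ge\tfrac n2\log2\pi e\big(1+\min\{\gamma,1\}s\big)-o(n).\tag{15}$$

This follows from the bound on $h(W)$, by the EPI if $\gamma\le1$ and by monotonicity in SNR if $\gamma\ge1$. Together with the MAC bound, (15) gives $R_p\le\psi(p)$.

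Now write $a=\beta c+a_\perp$, where $|a_\perp|^2=u_0$. The power of $Y_p-\beta G_t$ is at most $1+\gamma s+u_0+\beta^2/t$. Use

$$nR_p\le\Phi(t)+h(Y_p|G_t)-h(Y_p|X)+o(n),$$

together with the same inequality for the output with $X_s$ removed. By (14) and (15), these give

$$R_p\le\tau\big(q/(1+s)\big)+\psi(u_0+\beta^2/t).$$

Letting $t\to\infty$ proves (7).

### B. Achievability Part

Define $N(x)=1+\gamma s$ if $\gamma\le1$, and

$$N(x)=\max\Big\{1,\ \frac{x(1+s)}{x+(\gamma-1)s}\Big\}\qquad\text{if }\gamma>1.$$

The function $N$ is nondecreasing, and

$$\psi(x)=\tau\Big(\frac x{N(x)}\Big),\qquad 1\le N(x)\le1+\min\{\gamma,1\}s,\qquad \frac x{N(x)}\le\Gamma\Big(1+\frac x{1+s}\Big).$$

In particular, $N(p)\ge(1+s)/(2\Gamma)$. We use Lemma 1(i) when $\gamma\le1$ and Lemma 1(ii) when $\gamma>1$.

*1) If $u_0\ge\Gamma^{2\kappa_0}(1+s)$.* Apply Lemma 3 to $\big(a/\sqrt{N(p)},\,c/\sqrt{1+s}\big)$, with $\Gamma^2$ in place of $\Gamma$. As $\epsilon\to0$, we get $r_s\to\tau(s)$ and $\phi(a/\sqrt{N(p)})\to\psi(p)$.

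By (3), $\phi(a/\sqrt{1+\gamma s})\to\tau(p/(1+\gamma s))$. By monotonicity, $\liminf\phi(a)\ge\psi(p)$. Lemma 1 now gives $(\tau(s),\psi(p))\in\mathcal C$.

*2) If $u_0<\Gamma^{2\kappa_0}(1+s)$.* Apply Lemma 2 with $b=c/|c|$ and $\sigma^2=(1+s)/(1+s+q)$. Here $b_{\min}^2\ge1/(K\Gamma^2)$ and $\sigma^2\le1/(K\Theta)$.

For large $\kappa$, the lemma applies to $c$, to $c/\sqrt{1+s}$, and to $a/\sqrt N$ for every $N\ge N(u_0)$. It gives $r_s\to\tau(s)$ and

$$\phi(a/\sqrt N)\to\min\big\{\tau(p/N),\ \tau(q/(1+s))+\tau(u_0/N)\big\}.$$

Taking $N=1+\gamma s$ settles the case $\gamma\le1$. When $\gamma>1$, the same choice verifies the sum constraint of Lemma 1(ii). Taking $N=N(u_0)\le N(p)$ shows that $\liminf\phi(a)$ is at least the right side of (7), which verifies the remaining constraint. ∎

## Appendix E: Proof of Corollary 2

Since $\gamma\le1+p$, we have $\psi(p)=\tau(p+\gamma s)-\tau(s)$. The two corners of $\mathcal C^0$ are therefore

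$$\big(\tau(s),\psi(p)\big)\qquad\text{and}\qquad\big(\tau(\gamma s/(1+p)),\tau(p)\big).$$

By Theorem 2, the first lies in $\mathcal C$ exactly when (8) holds. This proves necessity.

Assume (8). If $u_0\ge\Gamma^{3\kappa_0}$, case 3 of Appendix C gives the second corner. Otherwise, $b=c/|c|$ satisfies (12) for large $\kappa$. Since $\psi(u_0)\le\tau(u_0)$, condition (8) implies

$$\tau(p+\gamma s)\le\tau(q+s)+\tau(u_0).$$

Thus (13) gives the second corner. Convexity completes the proof. ∎

## Appendix F: Proof of Theorem 3

Use Gaussian secondary codebooks. Divide $a$ and each $c^{(j)}$ by the square root of the noise plus total secondary power at the corresponding receiver. As in Lemma 1, it suffices to find one ensemble satisfying the conclusion of Lemma 3 for $\xi a$ and all $\xi c^{(j)}$. We modify the aligned layer of Appendix B.

Fix an integer $L$ with

$$\log L\ge KJ+K/2+1+\max_j\log^+\big(|a|/|c^{(j)}|\big).$$

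For each $j$, choose two users $i,i'$ with different ratios $a_i/c_i^{(j)}$ and $a_{i'}/c_{i'}^{(j)}$. Let $\mathcal A_j$ be the set from Lemma 4, with $t$ equal to the smaller ratio divided by the larger. These two users add $\omega_jx/c_i^{(j)}$ and $\omega_jy/c_{i'}^{(j)}$ to their symbols, where $x,y\in\mathcal A_j$.

Choose the weights $\omega_j>0$ small and decreasing fast enough. The resulting alphabets $\mathcal B_i$ then lie in $[0,1]$, and the inner product with $a$ determines all the pairs $(x,y)$. At receiver $j$, the $j$th pair enters only through $x+y$. So the set $\mathcal S_j=\sum_ic_i^{(j)}\mathcal B_i$ satisfies

$$|\mathcal S_j|\le L^{-1}\prod_i|\mathcal B_i|.$$

The sets $c_i^{(j)}\mathcal B_i$ generate a free abelian group $\mathcal G_j$ of finite rank. Let $\ell$ be as in Appendix B. For a small fixed $\delta>0$ and large $m$, fewer than $\ell$ nonzero vectors of $(\mathcal S_j-\mathcal S_j)^m$ have at most $\delta m$ nonzero entries. All of them are nonzero modulo $\ell$. Hence some homomorphism $\chi_j:\mathcal G_j^m\to\mathbb Z/\ell$ vanishes on none of them.

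Let $B_i$ be uniform on the largest subset of $\mathcal B_i^m$ on which all $J$ maps $x\mapsto\chi_j(c_i^{(j)}x)$ are constant. Then $H(B_i)\ge m(\log|\mathcal B_i|-J)$. Distinct values of $c^{(j)}\cdot B$ differ in more than $\delta m$ positions.

For large $\xi$, rounding each received coordinate fails with probability below $\delta/4$. So $c^{(j)}\cdot B$ can be decoded from $\xi c^{(j)}\cdot B+Z$ as $m\to\infty$.

Define $U_i=X_i-B_i$ as before, and let $Y'_j=\xi c^{(j)}\cdot X+Z$. For large $\xi$, the calculation in Appendix B-C gives

$$I(B;Y|U)\ge m\Big(\sum_i\log|\mathcal B_i|-KJ-K/2-1\Big),\qquad I(B;Y'_j|U)\le m\log|\mathcal S_j|.$$

By the choice of $L$, we have $I(U;Y'_j)\ge I(U;Y)$ for every $j$.

The constraints for proper subsets hold for large $\xi$, because $H(B)/m$ is bounded independently of $\xi$. The same equal rates therefore work at all $J+1$ receivers, and Appendix B-D applies to each of them. ∎
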